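\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon_n}

\begin{document}
\title{A SHARP INFORMATION BOUND FOR EXTREMAL INDEX ESTIMATION FROM THE LARGEST INTER-EXCEEDANCE TIMES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrepancy method of Markovich and Rodionov judges an estimate of the extremal index $\theta$ by the $k$ largest inter-exceedance times at each candidate threshold. Its stated rate is $k^{-1/2+\varepsilon}$. We determine how much these times can reveal about $\theta$. The thresholds form a grid and are exceeded by between $n^a$ and $n^b$ of the $n$ observations, and $k$ times the grid size is at most a small power of $n$. We prove a local minimax lower bound, with an explicit constant, for all procedures based on these times. For geometrically mixing processes with a second-order condition, an explicit estimator attains the bound if $k$ is large compared with the logarithm of the grid size. On a suitable geometric grid, and for $\ln\ln n\ll k\le(\ln n)^{O(1)}$, the optimal error has order $k^{-1/2}(\ln n)^{-2}$. This is $k^{-3/2}$ for $k=(\ln n)^2$. In the same setting the largest error accepted by the discrepancy method is asymptotic to $2\theta\sqrt{\ln\ln n/k}$. If $k\to\infty$ but $k=O(\ln\ln n)$, the method accepts a fixed wrong value on this grid.
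\\
\\
\textbf{Keywords}: Extremal index; Discrepancy method; Threshold selection; Minimax lower bound; Largest spacings; Kabanov--Skorohod integral
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be observations of a stationary sequence with a continuous cumulative distribution function (cdf) $F$. Put $\overline F=1-F$ and $M_r=\max\{X_1,\dots,X_r\}$. The extremal index $\theta\in(0,1]$ is defined by the property that $P\{M_n\le u_n\}\to e^{-\theta t}$ whenever $n\overline F(u_n)\to t$. Ferro and Segers (2003) showed that, under a mixing condition, the time between two exceedances of a high threshold $u$, multiplied by $\overline F(u)$, has the limiting tail $\theta e^{-\theta t}$.

This limit underlies the intervals estimator (Ferro and Segers 2003; Robert 2009) and the $K$-gaps estimator (S\"uveges and Davison 2010). Short inter-exceedance times fit it poorly, so S\"uveges (2007) and Hole\v sovsk\'y and Fusek (2020) discard or censor them. Drees (2011) and Sun and Samorodnitsky (2019) combine several thresholds to reduce the bias or the variance of blocks estimators. Belzile and Davison (2026) review the choice of the threshold.

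Markovich and Rodionov (2020) choose the threshold by a discrepancy method. Let $N_1<\dots<N_G$ be integers, and let the candidate thresholds be the order statistics $u_j=X_{n-N_j,n}$. Denote by $T_{j,1}\ge T_{j,2}\ge\dots$ the ordered times between consecutive exceedances of $u_j$, and put $Y_{j,i}=N_jT_{j,i}/n$. Their normalized Cram\'er--von Mises--Smirnov (C-M-S) statistic can be written as
\begin{equation}\label{omega}
\widetilde\omega_j^2(\vartheta)=\sum_{i=1}^k\Big(e^{-\vartheta(Y_{j,i}-Y_{j,k+1})}-\frac{i-0.5}{k}\Big)^2+\frac1{12k}.
\end{equation}
A threshold is selected if this statistic, evaluated at an estimate $\widehat\theta(u_j)$, equals a constant $\delta$ or, in the version they recommend, does not exceed $\delta$. Their Theorem 4 says that the statistic detects errors of larger order than $k^{-1/2}$. Their Corollary 1 concludes that an arbitrary estimator has error $o_P(k^{-1/2+\varepsilon})$ at a selected threshold. One of their choices of $k$ is the squared logarithm of the number of inter-exceedance times.

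Our objective is to find how far this rate can be improved if \eqref{omega} is replaced by any other function of the largest times. The data are then
\[
\cY_n=\{Y_{j,i}:\ j\le G,\ i\le k\},
\]
and the answer is governed by
\begin{equation}\label{J}
J_n=k\sum_{j=1}^Gx_j^2g_j,\qquad x_j=\ln\frac{N_j}{k},\qquad g_j=1-\Big(\frac{N_{j-1}}{N_j}\Big)^{x_j},\qquad N_0=0.
\end{equation}
We assume that $n^a\le N_j\le n^b$ and that $kG$ is at most a small power of $n$. We prove that no procedure based on $\cY_n$ has local minimax variance below $\theta^2/J_n$. We also construct an estimator with this asymptotic variance, for geometrically mixing processes with a second-order condition and for $k/\ln(2G)\to\infty$.

On a fine grid $J_n$ has order $k\ln^4n$ rather than $k$, for two reasons. First, the size of a large time is about $x_j^2$ times more informative than its excess over $Y_{j,k+1}$, and \eqref{omega} keeps only the excess. Second, the largest times are replaced by new ones as soon as the number of exceedances grows by a fraction of order $1/\ln n$. The grid therefore holds about $\ln^2n$ nearly independent samples. The second effect helps the optimal procedure but harms the discrepancy method, which gets a new chance to accept a wrong value with every sample. We compute this loss exactly.

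Similar time scales are known for the longest gap. They appear in the law of the iterated logarithm for maximal spacings (Devroye 1981) and in Asmussen et al.\ (2019). The condition $k/\ln\ln n\to\infty$ is familiar from the strong consistency of the Hill estimator (Deheuvels et al.\ 1988). Drees et al.\ (2020) found a loss of accuracy in minimum distance threshold selection for the tail index. We are not aware of an earlier information bound for the largest gaps followed across thresholds. Our proof avoids their joint likelihood and uses a Kabanov--Skorohod integral of the kind that Last and Molchanov (2022) attach to hull operators. For hulls the cross term in the variance of this integral vanishes, whereas here it is the leading term.

Section \ref{S2} recalls the tools and states the assumptions. Section \ref{S3} contains the lower bound (Theorem \ref{T1}), an estimator that attains it (Theorem \ref{T2}), the accuracy of the discrepancy method (Theorem \ref{T3}), and their comparison (Corollary \ref{C1}). The proofs are collected in Section \ref{S4}.

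\section{Important mathematical results}\label{S2}
For a point configuration $\eta$, write $\eta+z$ and $\eta-z$ for $\eta$ with the point $z$ added or removed. Put $D_zf(\eta)=f(\eta+z)-f(\eta)$.

\begin{lemma}\label{L1}
(Last and Penrose 2017, Chapters 4 and 19; Last 2016) Let $\eta$ be a Poisson process with intensity $\theta\,dz$ on a bounded rectangle. Let $f(\eta)$ and $h_z(\eta)$ be bounded and measurable, and put $\mathcal S=\sum_{z\in\eta}h_z(\eta-z)-\theta\int h_z(\eta)\,dz$. Then
\begin{gather*}
\frac{d}{d\theta}Ef=E\int D_zf\,dz,\qquad E[f\mathcal S]=\theta E\int h_zD_zf\,dz,\\
E\mathcal S^2=\theta E\int h_z^2\,dz+\theta^2E\iint D_{z'}h_z\,D_zh_{z'}\,dz\,dz'.
\end{gather*}
\end{lemma}

Let $\beta(q)$ be the coefficients of absolute regularity of $\{X_t\}$.

\begin{lemma}\label{L2}
(Berbee 1979) The joint law of $l$ blocks of $\{X_t\}$ at mutual distances at least $q$ is within total variation distance $l\beta(q)$ of the product of their laws.
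\end{lemma}

\begin{definition}\label{D1}
Let $\theta,\rho\in(0,1]$. A stationary sequence is $\rho$-regular with index $\theta$ if $F$ is continuous, $P\{X_s=X_t\}=0$ for $s\ne t$, and there is a constant $C$ such that
\begin{equation}\label{reg}
\beta(q)\le Ce^{-q/C},\qquad \Big|\frac{P\{M_r>u\}}{r\overline F(u)}-\theta\Big|\le C\big(r^{-\rho}+(r\overline F(u))^\rho\big)
\end{equation}
for all $q,r\ge1$ and all $u$ with $\overline F(u)>0$.
\end{definition}

The usual blocks argument shows that $\theta$ is then the extremal index. Examples with $\rho=1$ are i.i.d.\ sequences with continuous $F$, the ARMAX process, and finite moving maxima (MM) processes with distinct coefficients. For these, $P\{M_r\le u\}=F(u)^{\theta r+O(1)}$.

The integers $k,G,N_1,\dots,N_G$ are nonrandom and may depend on $n$. Throughout the paper $0<a<b<1$ are fixed and
\begin{equation}\label{grid}
n^a\le N_1<\dots<N_G\le n^b,\qquad kG\le n^\kappa,\qquad \kappa<\tfrac12\min\{a,\rho(1-b)\},
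\end{equation}
where $\kappa$ is a constant. In particular, $x_j\asymp\ln n$ uniformly in $j$.

\section{Main results: the information in the largest inter-exceedance times}\label{S3}
\subsection{Lower bound for all procedures}
Fix $\theta_0\in(0,1)$. Choose $m$ and $1>c_1>\dots>c_m>0$ with $\sum c_i>1/\theta_0-1$. For $\theta$ near $\theta_0$, let $P_\theta$ be the law of the randomized MM process
\begin{equation}\label{family}
X_t=\max\{Z_t,\ c_1\zeta_{t-1}Z_{t-1},\dots,\ c_m\zeta_{t-m}Z_{t-m}\}.
\end{equation}
Here the $Z_t$ are standard Fr\'echet, the $\zeta_t$ are Bernoulli with mean $p(\theta)=(1/\theta-1)/\sum c_i$, and all these variables are independent. The process is $m$-dependent and has no ties. Moreover,
\[
\overline F(u)=\frac{1+O(1/u)}{\theta u},\qquad 1-e^{-r/u}\le P\{M_r>u\}\le\frac{r+m}{u}.
\]
Hence it is $1$-regular with index $\theta$.

\begin{theorem}\label{T1}
Let \eqref{grid} hold with $\rho=1$. Fix $c>0$ and put $\Theta_n=\{\theta:|\theta-\theta_0|\le cJ_n^{-1/2}\}$.

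(i) Uniformly in $\theta\in\Theta_n$, the total variation distance between the laws of $\cY_n$ under $P_\theta$ and $P_{\theta_0}$ is at most $\sqrt{J_n}\,|\theta-\theta_0|/(2\theta_0)+o(1)$.

(ii) Any estimators $\widehat\theta_n$ based on $\cY_n$, possibly randomized, satisfy
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_n}E_\theta\min\{J_n(\widehat\theta_n-\theta)^2,4c^2\}\ \ge\ \Big(\frac1{\theta_0^2}+\frac{\pi^2}{c^2}\Big)^{-1}.
\]
\end{theorem}

The right-hand side in (ii) tends to $\theta_0^2$ as $c\to\infty$. The key step is the following bound on the Fisher information of a statistic of a Poisson process. Here $|\cdot|$ denotes Lebesgue measure.

\begin{lemma}\label{L3}
In the setting of Lemma \ref{L1}, let $\cD(\eta)$ be a statistic. Let $U(\eta)$ be a jointly measurable random set, determined by $\cD(\eta)$, such that $\cD(\eta+z)=\cD(\eta)$ for almost all $(\eta,z)$ with $z\notin U(\eta)$. Put
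\[
W=\{(z,z')\in U(\eta)^2:\ z\notin U(\eta+z'),\ z'\notin U(\eta+z)\}.
\]
Then every bounded function $f$ of $\cD$ satisfies
\[
\Big(\frac d{d\theta}Ef\Big)^2\le\big(\theta^{-1}E|U|+E|W|\big)\Var f.
\]
\end{lemma}

\begin{remark}
The statistic \eqref{omega} uses $k+1$ times. Replacing $k$ by $k+1$ changes $J_n$ by a factor $1+o(1)$ when $k\to\infty$. So by (i), no replacement for \eqref{omega} built on the same times can detect errors of size $o(J_n^{-1/2})$. An estimator that uses all inter-exceedance times may be more accurate than this, but the largest times cannot verify that it is.
\end{remark}

\subsection{An estimator that attains the bound}
At each threshold we count the times that have just become large, and we match a weighted sum of these counts to its mean. The cut-offs come from a pilot estimate, which is discretized in the manner of Le Cam.

\begin{algorithm}\label{A1}
\begin{enumerate}
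\item Put $\gamma=(\ln(2G)/k+1/x_1)^{1/4}$ and
\[
\theta^*=\frac{x_1+\ln(x_1/Y_{1,k})}{Y_{1,k}}.
\]
Draw $U_0$ uniformly from $[0,1]$, independently of the data. Let $\theta'$ be the point of the lattice $(\mathbb Z+U_0)\gamma^{3/2}/x_1$ nearest to $\theta^*$.
\item Put $s_0=\infty$, define $s_j$ by $\theta'N_je^{-\theta'N_js_j}=(1-\gamma)k$, and compute
\[
C_j=\#\{i\le k:\ s_j<T_{j,i}/n\le s_{j-1}\},\qquad j=1,\dots,G.
\]
\item Put $\mu_j(\vartheta)=\vartheta N_j(e^{-\vartheta N_js_j}-e^{-\vartheta N_js_{j-1}})$. Let $\widehat\theta_n$ be the root in $[\theta'/2,2\theta']$ of
\[
\sum_{j=1}^Gx_j\mu_j(\vartheta)=\sum_{j=1}^Gx_jC_j.
\]
If any step is undefined, put $\widehat\theta_n=1$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T2}
Let $\{X_t\}$ be $\rho$-regular with index $\theta$, let \eqref{grid} hold, and let $k/\ln(2G)\to\infty$. Then the estimator of Algorithm \ref{A1} satisfies
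\[
\sqrt{J_n}\,(\widehat\theta_n-\theta)/\theta\ \stackrel d\to\ N(0,1).
\]
The convergence is uniform over processes with the same $C$ and $\rho$ and with $\theta$ bounded away from zero.
\end{theorem}

By uniformity, the maximal risk of this estimator in Theorem \ref{T1}(ii) is at most $\theta_0^2+o(1)$ for every $c$. Thus both the rate and the limiting constant $\theta_0^2$ are exact when $k/\ln(2G)\to\infty$. The variance does not depend on the cluster size distribution except through $\theta$.

\subsection{Exact accuracy of the discrepancy method}
Fix $\delta>0$. We call $\vartheta\in(0,1]$ \emph{accepted} if $\widetilde\omega^2_j(\vartheta)\le\delta$ for some $j\le G$. We call a set $\mathcal J\subset\{1,\dots,G\}$ \emph{separated} if
\begin{equation}\label{sep}
(1-N_i/N_j)\ln N_1\ge10\ln(kG\ln n)\qquad\text{for all }i<j\text{ in }\mathcal J.
\end{equation}
Let $I(\tau)=\ln\tau-1+1/\tau$. This is the Kullback--Leibler divergence of the exponential law with rate $\tau$ from the standard one.

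\begin{theorem}\label{T3}
Let $\{X_t\}$ be $\rho$-regular with index $\theta$, let \eqref{grid} hold, and let $k,G\to\infty$. Fix $\alpha\in(0,1)$.

(i) If $\ln G=O(k)$, then with probability tending to one every accepted $\vartheta$ satisfies $kI(\vartheta/\theta)\le(1+\alpha)\ln G$.

(ii) Suppose that there is a separated set of size $G^{1-o(1)}$. Let $\vartheta_n\in(0,1]$ be nonrandom and bounded away from zero, with $kI(\vartheta_n/\theta)\le(1-\alpha)\ln G$. Then $\vartheta_n$ is accepted with probability tending to one. More generally, $P\{\min_j\widetilde\omega_j^2(\widehat\theta(u_j))\le\delta\}\to1$ whenever $\max_j|\widehat\theta(u_j)-\vartheta_n|=o_P(k^{-1/2})$.
\end{theorem}

\subsection{The choice of $k$ and of the grid}
All three theorems apply to the grid
\begin{equation}\label{fine}
N_j=\lfloor n^{a+(b-a)j/G}\rfloor,\qquad G=\lceil\ln^2n\,\ln\ln n\rceil.
\end{equation}

\begin{corollary}\label{C1}
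Put $J_n^*=\frac14(b^4-a^4)k\ln^4n$. Every grid satisfying \eqref{grid} has $J_n\le(1+o(1))J_n^*$. Now let $\{X_t\}$ be $\rho$-regular with index $\theta$, let $k\to\infty$ with $k\le(\ln n)^{O(1)}$, and use the grid \eqref{fine}. Then $J_n\sim J_n^*$, and the following holds.

(i) If $k/\ln\ln n\to\infty$, the estimator of Algorithm \ref{A1} satisfies
\[
\sqrt k\,\ln^2n\,(\widehat\theta_n-\theta)\stackrel d\to N\Big(0,\frac{4\theta^2}{b^4-a^4}\Big),
\]
whereas
\[
\sqrt{\frac k{\ln\ln n}}\ \sup\{|\vartheta-\theta|:\vartheta\text{ is accepted}\}\stackrel P\to2\theta.
\]

(ii) If $k=O(\ln\ln n)$, some fixed $\vartheta<\theta$ is accepted with probability tending to one. If $k=o(\ln\ln n)$, this is true of every fixed $\vartheta\in(0,1]$.
\end{corollary}

Thus for $k=\lfloor(\ln n)^d\rfloor$, $d>0$, the best possible rate is $k^{-1/2-2/d}$. If $k$ is a power of $n$ allowed by \eqref{grid}, the exponent $1/2$ cannot be improved.

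\begin{remark}
Part (ii) also concerns exact solutions of the discrepancy equation. Let $\widehat\theta(u_j)$ be the smallest $\vartheta\in(0,1]$ with $\widetilde\omega_j^2(\vartheta)\le\delta$, whenever there is one. Since $\widetilde\omega_j^2(0+)=k/3>\delta$ for large $k$, each such $u_j$ solves $\widetilde\omega_j^2(\widehat\theta(u_j))=\delta$. By (ii), some sequence of these solutions gives inconsistent estimates, even for i.i.d.\ data. Hence $k\to\infty$ does not suffice in Corollary 1 of Markovich and Rodionov (2020) when the number of candidate thresholds grows.
\end{remark}

\begin{remark}
We use the same $k$ at all thresholds, and \eqref{grid} forces $k=o(\sqrt{N_1})$. The choices $k=\sqrt{N_j}$ and $k\asymp N_j$, which Markovich and Rodionov also use, are not covered. Neither is the grid of all order statistics.
\end{remark}

\section{Proofs}\label{S4}
The abbreviation w.h.p.\ means with probability tending to one, simultaneously for all $j\le G$. Estimates are uniform in $j$, in $\theta$ bounded away from zero, and over processes with the same constants in \eqref{reg}. Inequalities are asserted for large $n$.

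\subsection{A Poisson model for the largest times}
Fix $\kappa'$ with $\kappa<\kappa'<\frac12\min\{a,\rho(1-b)\}$ and put
\begin{gather*}
\eps=n^{-\kappa'},\qquad K=k\ln^2n,\qquad\lambda_j=\theta N_j,\\
\ell_j=\lambda_j^{-1}\ln(\lambda_j/K),\qquad v_j^\pm=(1\pm\eps)N_j.
\end{gather*}
By \eqref{grid}, each of the quantities
\begin{equation}\label{small}
GK\eps,\qquad(GK)^2/N_1,\qquad(GK)^2N_G/n,\qquad1/(\eps^2N_1)
\end{equation}
is bounded by a negative power of $n$.

Let $\eta$ be a Poisson process of intensity $\theta$ on $\mathbb R\times(0,\infty)$. The second coordinate of a point is its \emph{height}. The abscissae of the points of height less than $v$ cut $\mathbb R$ into \emph{$v$-gaps}. The mean number of $N_j$-gaps with length in $ds$, per unit length, is $\lambda_j^2e^{-\lambda_js}ds$. Let $S_{j,1}\ge S_{j,2}\ge\dots$ be the lengths of the $N_j$-gaps contained in $[0,1]$.

The gaps to the right of zero are i.i.d.\ exponential. Poisson concentration of their number in $[0,1]$ gives the following fact.
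\begin{itemize}
\item[(B)] Outside an event whose probability decays faster than every power of $n$, the number $\#\{i:S_{j,i}>s\}$ lies between two binomial variables with $\lambda_j(1+O(\lambda_j^{-1/3}))$ trials and success probability $e^{-\lambda_js}$.
\end{itemize}

\begin{lemma}\label{L4}
(a) $P\{S_{j,k+1}\le\ell_j+1/\lambda_j\}$ decays faster than every power of $n$.

(b) W.h.p.\ the $v$-gaps that are longer than $\ell_j$ and meet $[-\eps,1+\eps]$ are the same for all $v\in[v_j^-,v_j^+]$, and they lie in $[\eps,1-\eps]$.
\end{lemma}

We call the gaps in (b) the \emph{long gaps of level $j$}.

\begin{proof}
In (a) the binomial means in (B) are asymptotic to $K/e$, and Chernoff's bound applies.

For (b), every such gap lies in a $v_j^-$-gap longer than $\ell_j$. Since $\theta v_j^-\ell_j=\ln(\lambda_j/K)+o(1)$, the latter gaps have intensity $O(K)$ and cover a given point with probability $O(K\ln n/\lambda_j)$. The mean number of them within distance $\eps$ of $0$ or $1$ is therefore $O(K\eps)$. The mean number of points with height in $[v_j^-,v_j^+]$ that fall above them within $[0,1]$ is $O(K\eps\ln n)$. Sum over $j$ and use \eqref{small}.
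\end{proof}

\begin{lemma}\label{L5}
Let $\{X_t\}$ be $\rho$-regular with index $\theta$. Then w.h.p.
\begin{equation}\label{quant}
|n\overline F(u_j)/N_j-1|\le\eps/2.
\end{equation}
Moreover, $\eta$ can be constructed so that w.h.p.\ $|Y_{j,i}-N_jS_{j,i}|\le2\eps$ for all $i\le k+1$.
\end{lemma}

\begin{proof}
Let $q=\lceil\ln^2n\rceil$, and take $u$ with $n\overline F(u)=(1\pm\eps/2)N_j$. Split the number of exceedances of $u$ into sums over the odd and the even blocks of length $q$. By Lemma \ref{L2} and Bernstein's inequality, it deviates from its mean by $\eps N_j/4$ or more with probability at most $4\exp(-c\eps^2N_j/q)+n\beta(q)$, for some $c>0$. This proves \eqref{quant}.

\emph{Construction.} Let $r=\lfloor n^{(1-b)/2}\rfloor$ and $w=r/n$, so that $N_Gw\le\eps$. Cover the sample by $\lceil n/r\rceil$ blocks of length $r$. The last $q$ indices of a block form its \emph{margin}, and the others its \emph{core}. Let $B_i$ be the maximum over the $i$th core and $H$ its continuous cdf. By Lemma \ref{L2}, the $B_i$ coincide w.h.p.\ with i.i.d.\ copies $B_i^*$.

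The variable $\Lambda(B_i^*)$, where $\Lambda(u)=-\ln H(u)/(\theta w)$, is exponential with rate $\theta w$. We can therefore construct $\eta$ so that $\Lambda(B_i^*)$ is the lowest height in the $i$th strip $((i-1)w,iw]\times(0,\infty)$. Almost surely, $B_i^*>u$ holds exactly when this strip has a point below $\Lambda(u)$. By \eqref{reg}, $\Lambda(u)=n\overline F(u)(1+o(\eps))$ uniformly for $n\overline F(u)\le2n^b$. Hence $\Lambda(u_j)\in[v_j^-,v_j^+]$ w.h.p.

\emph{Margins.} We claim that w.h.p.\ no block whose strip meets a long gap of level $j$ has an exceedance of $u_j$ in its margin. By \eqref{quant} we may replace $u_j$ by the nonrandom threshold with tail probability $2N_j/n$. The $i$th margin exceeds it with probability at most $2qN_j/n$.

Let $R'$ and $R''$ count the consecutive blocks $i'$ with $\Lambda(B_{i'})\ge v_j^-$, starting from $i-1$ to the left and from $i+2$ to the right. If the $i$th strip meets a long gap, then $(R'+R''+4)w>\ell_j$. By Lemma \ref{L2} we may treat the $i$th margin and all cores other than $i,i+1$ as independent, at a cost $n\beta(q)$. Then $wR'$ and $wR''$ are stochastically smaller than independent exponential variables with rate $\theta v_j^-$. The last inequality thus has probability $O(K\ln n/N_j)$. Summing over $i$ and $j$ gives $O(GKq\ln n/r)+o(1)=o(1)$, which proves the claim.

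\emph{Matching.} On these events, the two blocks that hold the endpoints of a long gap contain exceedances of $u_j$, and the blocks between them contain none. So a long gap of length $s$ yields its own inter-exceedance time $T$, with $|T/n-s|\le2w$. Conversely, a time with $T/n>\ell_j+2w$ spans whole blocks whose strips have total width above $\ell_j$. It therefore arises from a long gap. By Lemma \ref{L4}(a) and $\lambda_jw\to0$, the $k+1$ largest times are of this kind. Hence $|T_{j,i}/n-S_{j,i}|\le2w$ for $i\le k+1$.
\end{proof}

We shall also use the following fact. Put $\Delta_j=\ln(N_j/N_{j-1})$ for $j\ge2$. Then, uniformly in $j$,
\begin{equation}\label{gequiv}
1-\exp\{-(1+o(1))\,x_{j-1}(e^{\Delta_j}-1)\}\ \sim\ 1-e^{-x_j\Delta_j}=g_j.
\end{equation}
Indeed, the two exponents are equivalent if $\Delta_j\le x_1^{-1/2}$, and otherwise both tend to $-\infty$.

\subsection{Proofs of Lemma \ref{L3} and Theorem \ref{T1}}
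\begin{proof}[Proof of Lemma \ref{L3}]
Take $h_z=\mathbf 1\{z\in U\}$ in Lemma \ref{L1}. Then $D_zf=h_zD_zf$ almost everywhere, and $E\mathcal S=0$. Hence
\[
\theta\frac d{d\theta}Ef=E[(f-Ef)\mathcal S].
\]
If $z'\notin U$, adding $z'$ does not change $U$, so $D_{z'}h_z=0$. By symmetry, $D_{z'}h_z\,D_zh_{z'}$ vanishes outside $U^2$. On $U^2$ it is the indicator of $W$. Therefore $E\mathcal S^2=\theta E|U|+\theta^2E|W|$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now prove Theorem \ref{T1}.

\emph{Step 1. The Poisson statistic.} Restrict $\eta$ to $[0,1]\times(0,N_G)$. The points below $N_j$ cut $[0,1]$ into pieces. Let $\cG_j$ be the set of the $k$ longest pieces, or of all pieces if there are fewer. Put $\cG_{G+1}=\varnothing$ and $g_{G+1}=1$. Let $\cD$ consist of $\cG_1,\dots,\cG_G$ and the heights of the points at the left ends of their members. The set
\[
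U=\bigcup_j\ \bigcup_{\Gamma\in\cG_j}\Gamma\times(0,N_j)
\]
satisfies the hypothesis of Lemma \ref{L3}, because cutting a piece outside $\cG_j$ does not change $\cG_j$. Define
\[
R_s=\sum_{j=1}^G\ \sum_{\Gamma\in\cG_j\setminus\cG_{j+1}}(\lambda_j|\Gamma|)^s,\qquad s=0,1,2.
\]
Every rectangle in the definition of $U$ is contained in one with $\Gamma\in\cG_j\setminus\cG_{j+1}$. Thus $\theta|U|\le R_1$.

Let $L_j$ be the length of the longest member of $\cG_j$. Let $\mathcal B_j$ be the event that it is more than twice as long as the shortest member. Take $(z,z')\in W$, with $z\in\Gamma\times(0,N_j)$ and $\Gamma\in\cG_j$. Adding $z'$ removes $\Gamma$ from $\cG_j$, so $z'$ lies below $N_j$, and there are two cases.
\begin{itemize}
\item The point $z'$ cuts $\Gamma$. Then $z$ and $z'$ lie in the same rectangle.
\item The point $z'$ cuts another member of $\cG_j$ into two parts that are both longer than $\Gamma$. Then $\mathcal B_j$ occurs, and $\Gamma$ is the shortest member of $\cG_j$.
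\end{itemize}
Consequently
\begin{equation}\label{Wbound}
\theta^2|W|\le R_2+R^*,\qquad R^*=k\sum_j\big(1+(\lambda_jL_j)^2\big)\mathbf 1_{\mathcal B_j}.
\end{equation}

\emph{Step 2. Moments.} The mean number of pieces of level $j$ with $\lambda_j|\Gamma|>y$ is at most $(1+\lambda_j)e^{-y}$. With $y=2\lambda_j\ell_j$ and Lemma \ref{L4}(a), this gives $P(\mathcal B_j)=O(K^2/\lambda_j)$. Splitting according to whether $\lambda_jL_j\le3\ln n$, we obtain
\[
ER^*=k\,O(GK^2\ln^2n/N_1+G/n)=o(k).
\]

Let $\Gamma\in\cG_j$. Outside $\mathcal B_j$ no piece can split into two parts longer than $\Gamma$. Hence $\Gamma$ stays in $\cG_{j+1}$ unless it is cut. Given the points below $N_j$, it is cut with probability $1-e^{-d_j\lambda_j|\Gamma|}$, where $d_j=N_{j+1}/N_j-1$. We put $d_G=\infty$. The function $\varphi(y)=y^s(1-e^{-d_jy})$ satisfies $\varphi(y)\le\varphi(x_j)\max\{1,(y/x_j)^3\}$. Since $\lambda_je^{-x_j}=\theta k$,
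\begin{align*}
E\sum_{\Gamma\in\cG_j}\varphi(\lambda_j|\Gamma|)&\le\varphi(x_j)\Big(k+\int_{x_j}^\infty\frac{3y^2}{x_j^3}(1+\lambda_j)e^{-y}dy\Big)\\
&=k\varphi(x_j)\big(1+O(1/x_j)\big).
\end{align*}
The events $\mathcal B_j$ contribute at most $R^*$ to $R_s$. By \eqref{gequiv} we get
\[
ER_s\le(1+o(1))\,k\sum_{j=1}^Gx_j^sg_{j+1}.
\]
Here $\sum_{j\le G}g_{j+1}=\sum_{j\le G}g_j$. Using $te^{-t}\le1-e^{-t}$, we also have
\[
\sum_{j=1}^Gx_j^2(g_{j+1}-g_j)=\sum_{j=2}^G(x_j^2-x_{j-1}^2)e^{-x_j\Delta_j}\le2\sum_{j=2}^Gg_j.
\]
Therefore
\begin{equation}\label{moments}
ER_0=O(J_n/\ln^2n),\qquad ER_1=O(J_n/\ln n),\qquad ER_2\le(1+o(1))J_n.
\end{equation}
Lemma \ref{L3} and \eqref{Wbound} now give, for all bounded functions $f$ of $\cD$ and all $\theta\in\Theta_n$,
\begin{equation}\label{info}
\Big(\frac d{d\theta}E_\theta f\Big)^2\le\mathcal I_n\Var_\theta f,\qquad\mathcal I_n=(1+o(1))J_n/\theta_0^2.
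\end{equation}

\emph{Step 3. Reduction of $\cY_n$ to $\cD$.} An approximation is not enough here, since small details of the times might carry information. We derive an exact representation.

Let $V_t$ be the lowest height of the unrestricted process $\eta$ above $((t-1)/n,t/n]$. The variables $Z_t=n/(\theta V_t)$ are i.i.d.\ standard Fr\'echet, and we use them in \eqref{family}. Put $\widehat v_j=n/(\theta u_j)$. By \eqref{quant}, $\widehat v_j\in[v_j^-,v_j^+]$ w.h.p. The exceedances of $u_j$ occur at the times $t$ with $V_t<\widehat v_j$, and at the times $t+i$ with $\zeta_t=1$ and $V_t<c_i\widehat v_j$.

W.h.p.\ the long gaps of level $j$ have three further properties.
\begin{itemize}
\item No left endpoint has its height in $\bigcup_i[c_iv_j^-,c_iv_j^+]$.
\item No other point below $v_j^+$ lies within $(m+1)/n$ to the left of a left endpoint.
\item No two lengths are within $(m+2)/n$ of each other.
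\end{itemize}
Indeed, by the Mecke formula the mean numbers of violations are $O(K\eps)$, $O(KN_j/n)$ and $O(K^2N_j/n)$, and \eqref{small} applies.

On this event, a long gap $(s,s')$ whose left endpoint has height $v$ produces the inter-exceedance time
\begin{equation}\label{exact}
\lceil ns'\rceil-\lceil ns\rceil-\zeta_{\lceil ns\rceil}\,\#\{i:v<c_iN_j\}.
\end{equation}
These times are ordered in the same way as the gaps, and all other times are at most $n\ell_j+1$. By Lemma \ref{L4}(a), the $k$ largest times come from $\cG_j$. Formula \eqref{exact} does not involve $\theta$. Thus w.h.p.\ $\cY_n$ is a fixed function of $\cD$ and of at most $R_0$ labels $\zeta_t$, whose indices are determined by $\cD$.

The labels are independent of $\eta$. Changing their mean from $p(\theta)$ to $p(\theta_0)$ costs Kullback--Leibler divergence $O((\theta-\theta_0)^2ER_0)$. By \eqref{moments}, this is $O(1/\ln^2n)$ on $\Theta_n$. We conclude that, uniformly on $\Theta_n$ and up to $o(1)$ in total variation, $\cY_n$ is obtained from $\cD$ by a Markov kernel that does not depend on $\theta$.

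\emph{Step 4. Conclusion.} If $0\le f\le1$, then \eqref{info} gives $|dE_\theta f/d\theta|\le\sqrt{\mathcal I_n}/2$. With Step 3 this proves (i).

For (ii), project $\widehat\theta_n$ onto $\Theta_n$. The loss $J_n(\cdot-\theta)^2$ of the projection does not exceed the truncated loss of $\widehat\theta_n$, and it is bounded by $4c^2$. By Step 3 and Jensen's inequality, it suffices to consider estimators $f(\cD)$ with values in $\Theta_n$.

We use the van Trees argument (Gill and Levit 1995). Let $\phi$ be the density on $\Theta_n$ proportional to $\cos^2(\pi\sqrt{J_n}(\theta-\theta_0)/(2c))$, so that $\int\phi'^2/\phi=\pi^2J_n/c^2$. Put $e(\theta)=E_\theta f-\theta$. Integration by parts, \eqref{info} and the Cauchy--Schwarz inequality yield
\begin{align*}
1&=\int\phi\,\frac d{d\theta}E_\theta f\,d\theta+\int\phi'e\,d\theta\\
&\le\Big(\mathcal I_n+\frac{\pi^2J_n}{c^2}\Big)^{1/2}\Big(\int\phi\,(\Var_\theta f+e^2)\,d\theta\Big)^{1/2}.
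\end{align*}
The last integral is at most $\sup_{\Theta_n}E_\theta(f-\theta)^2$. This proves (ii).\qed

\subsection{Dependence between thresholds}
Call the first $\lfloor\lambda_1\rfloor$ of the $N_1$-gaps to the right of zero \emph{cells}. The cells, with the points above them, are i.i.d.\ up to translation. W.h.p.\ they cover $[\eps,1-\eps]$ and lie in $[0,1+\eps]$. By Lemma \ref{L4}, the long gaps and $S_{j,1},\dots,S_{j,k+1}$ are then unchanged if $[0,1]$ is replaced by the union of the cells. We make this replacement from now on. By the renewal reward theorem, a mean count per cell equals the mean count per unit length divided by $\lambda_1$.

For $i<j$ put $p_{ij}=1-N_i/N_j$. Let $\xi_{ij}$ be the sum of two independent variables, each of which is exponential with rate $\lambda_i$ with probability $p_{ij}$, and is zero otherwise.

\begin{lemma}\label{L6}
Let $\mathcal J\subset\{1,\dots,G\}$ and let $A_j\subset(\ell_j,\infty)$, $j\in\mathcal J$, be intervals. Let $\nu$ count the pairs $(j,\Gamma)$, where $j\in\mathcal J$ and $\Gamma$ is an $N_j$-gap in a given cell with $|\Gamma|\in A_j$. Then $\lambda_1E\nu\le|\mathcal J|K$ and
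\begin{gather*}
\lambda_1E\nu(\nu-1)\le\frac{4(|\mathcal J|K)^2}{\lambda_1}+2\Sigma,\\
\Sigma=\sum_{i<j\text{ in }\mathcal J}\ \int_{A_j}\lambda_j^2e^{-\lambda_js}P\{s+\xi_{ij}\in A_i\}\,ds.
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from $\lambda_je^{-\lambda_j\ell_j}=K$. For the second, note that two gaps are either nested or disjoint.

An endpoint of an $N_j$-gap has height at least $N_i$ with probability $p_{ij}$. In that case the next point below $N_i$ on that side is at an exponential distance with rate $\lambda_i$. So the $N_i$-gap containing an $N_j$-gap of length $s$ has length $s+\xi_{ij}$. Nested pairs therefore contribute $2\Sigma$.

Now take disjoint gaps, of level $i$ on the left and level $j$ on the right. Pairs with a common endpoint have intensity at most $\min(\lambda_i,\lambda_j)e^{-\lambda_i\ell_i-\lambda_j\ell_j}\le K^2/\lambda_1$. Gaps at distance $y>0$ lie in one cell only if no point below $N_1$ falls between them. Such pairs have intensity at most $K^2\int_0^\infty e^{-\lambda_1y}dy=K^2/\lambda_1$. Sum over $i$, $j$ and the two orders of a pair.
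\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\emph{Step 1. The pilot and the counts.} The assumptions give $\gamma\to0$. By (B) and Lemma \ref{L5}, $\theta Y_{1,k}=x_1+\ln\theta+O_P(k^{-1/2})$. Hence
\[
\theta^*-\theta=O_P\big((k^{-1/2}+x_1^{-1})/x_1\big)=O_P(\gamma^2/x_1).
\]
This is of smaller order than the mesh of the randomly shifted lattice. So $\theta^*$ and $\theta$ are rounded to the same point w.h.p. The rounding of $\theta$ depends only on $U_0$. We may therefore assume that $\theta'$ is nonrandom, with $|\theta'-\theta|\le\gamma^{3/2}/x_1$. Then
\begin{equation}\label{cut}
\lambda_je^{-\lambda_js_j}=(1-\gamma)k\big(1+O(\gamma^{3/2})\big),
\end{equation}
and in particular $s_j>\ell_j$.

By (B) and Chernoff's bound, $S_{j,k+1}\le s_j$ w.h.p., because $\gamma^2k\ge\ln(2G)/\gamma^2$. The mean number of $N_j$-gaps with length within $2\eps/N_j$ of $s_j$ or $s_{j-1}$ is $O(k\eps)$. By Lemma \ref{L5}, w.h.p.\ $C_j$ thus equals the number of $N_j$-gaps in the cells with length in $A_j=(s_j,s_{j-1}]$.

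Write $\mu_j=\mu_j(\theta)$ and $y_j=\theta'N_js_j=x_j+O(1)$. For $j\ge2$ we have
\[
\lambda_j(s_{j-1}-s_j)=\frac\theta{\theta'}\big(y_{j-1}(e^{\Delta_j}-1)-\Delta_j\big).
\]
By \eqref{gequiv} and \eqref{cut}, $\mu_j\sim kg_j$ uniformly in $j$. Hence
\begin{equation}\label{sumJ}
\sum_jx_j^2\mu_j\sim J_n.
\end{equation}

\emph{Step 2. Nested pairs are rare.} For $i<j$, the inequality $te^{-t}\le1-e^{-t}$ with $t=\ln(N_j/N_i)$ gives
\begin{equation}\label{dist}
\lambda_i(s_i-s_j)=\frac\theta{\theta'}\big(y_i-(y_i+t)e^{-t}\big)\ge\frac\theta{\theta'}(y_i-1)p_{ij}\ge\tfrac12p_{ij}\ln N_1.
\end{equation}
The last step uses $\kappa<a/2$.

Apply Lemma \ref{L6} to all levels. The $A_j$ are disjoint, so the atom of $\xi_{ij}$ at zero does not contribute to $\Sigma$. On $(0,\infty)$ the density of $\xi_{ij}$ is
\[
\big(2p_{ij}(1-p_{ij})+p_{ij}^2\lambda_iy\big)\lambda_ie^{-\lambda_iy}\le2p_{ij}\lambda_ie^{-\lambda_iy/2}.
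\]
For $s\in A_j$ and $s'\in A_i$ we have $e^{-\lambda_i(s'-s)/2}\le e^{-\lambda_i(s'-s_j)/2}e^{\lambda_j(s-s_j)/2}$. Also $\int_{A_j}\lambda_j^2e^{-\lambda_js}e^{\lambda_j(s-s_j)/2}ds\le2\mu_j$. Therefore
\[
\Sigma\le4\sum_j\mu_jQ_j,\qquad Q_j=\sum_{i<j}\int_{A_i-s_j}p_{ij}\lambda_ie^{-\lambda_iy/2}dy.
\]
The domains of integration in $Q_j$ are disjoint, and $\lambda_iy\ge\frac12p_{ij}\ln N_1$ on the $i$th one by \eqref{dist}. The terms with $\lambda_i>\lambda_j/2$ thus sum to at most
\[
\frac2{\ln N_1}\int_0^\infty\lambda_j^2ye^{-\lambda_jy/4}dy=\frac{32}{\ln N_1}.
\]
In the other terms $p_{ij}\ge1/2$, so $e^{-\lambda_iy/2}\le N_1^{-1/16}e^{-\lambda_iy/4}$. Those with $\lambda_i$ in one dyadic interval sum to at most $8N_1^{-1/16}$, and there are $O(\ln n)$ such intervals. Hence $Q_j=O(1/\ln n)$. By Lemma \ref{L6}, \eqref{small} and \eqref{sumJ},
\begin{equation}\label{pairs}
x_G^2\,\lambda_1E\nu(\nu-1)=o(J_n).
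\end{equation}

\emph{Step 3. Asymptotic normality.} Let $\Xi$ be the sum of the weights $x_j$ over the $\nu$ pairs counted in one cell. W.h.p.\ $\sum_jx_jC_j$ is a sum of $\lfloor\lambda_1\rfloor$ independent copies of $\Xi$. We have $\lambda_1E\Xi=\sum_jx_j\mu_j$ and $\lambda_1(E\Xi)^2\to0$. By \eqref{sumJ} and \eqref{pairs},
\[
\lambda_1E\Xi^2\sim J_n,\qquad\lambda_1E[\Xi^2;\nu\ge2]=o(J_n).
\]
If $\nu\le1$, then $\Xi\le x_G=o(\sqrt{J_n})$. So Lindeberg's condition holds. With $\Psi(\vartheta)=\sum_jx_j\mu_j(\vartheta)$, we obtain
\begin{equation}\label{clt}
J_n^{-1/2}\Big(\sum_jx_jC_j-\Psi(\theta)\Big)\stackrel d\to N(0,1).
\end{equation}

Finally, on $[\theta'/2,2\theta']$,
\[
\mu_j'(\vartheta)=\int_{A_j}\Big(\frac2\vartheta-N_js\Big)(\vartheta N_j)^2e^{-\vartheta N_js}ds=-\big(x_j/\theta'+O(1)\big)\mu_j(\vartheta).
\]
Thus $\Psi$ is strictly decreasing there. Since $J_n^{-1/2}=o(1/\ln n)$, for every fixed $t$ we have
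\[
\Psi(\theta+t\theta J_n^{-1/2})-\Psi(\theta)=-(t+o(1))\sqrt{J_n}.
\]
By \eqref{clt} and monotonicity, the root exists w.h.p.\ and has the stated limit law.\qed

\subsection{Proof of Theorem \ref{T3}}
\emph{Step 1. Reduction to exponential samples.} For a sample $E_1,\dots,E_k$ with empirical tail function $\overline F_k$, put
\[
\omega_k^2(\tau)=k\int_0^\infty(\overline F_k(y)-e^{-\tau y})^2\tau e^{-\tau y}dy.
\]
This is the C-M-S statistic of the variables $e^{-\tau E_i}$. Let $\omega_{k,j}^2(\tau)$ be its value for the sample $\mathcal E_j=\{\lambda_j(S_{j,i}-S_{j,k+1})\}_{i\le k}$. By Lemma \ref{L5} and the triangle inequality in \eqref{omega}, w.h.p.
\begin{equation}\label{close}
\sup_{0<\vartheta\le1}|\widetilde\omega_j(\vartheta)-\omega_{k,j}(\vartheta/\theta)|\le4\eps\sqrt k\to0.
\end{equation}

Apply Lemma \ref{L6} with $A_j=(\ell_j,\infty)$, $j\in\mathcal J$. Record each counted gap as the point $(j,\lambda_j(|\Gamma|-\ell_j))$. A point process with $\nu$ points and $E\nu\le1$ is within total variation distance $E\nu(\nu-1)$ of the process that has the same mean measure and at most one point. Apply this to each cell and to the Poisson process with the same mean measure. The recorded points are then within distance
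\begin{equation}\label{tv}
5(|\mathcal J|K)^2/\lambda_1+2\Sigma
\end{equation}
of independent Poisson processes, one for each $j\in\mathcal J$, with intensity $(\lfloor\lambda_1\rfloor/\lambda_1)Ke^{-y}$, $y>0$. Each of these has more than $k$ points, except with a probability that decays faster than every power of $n$. The excesses of its $k$ largest points over the next one form a standard exponential sample.

If $\mathcal J$ is a singleton, then $\Sigma=0$ and \eqref{tv} is $o(1/G)$. So each $\mathcal E_j$ is within $o(1/G)$ of a standard exponential sample.

Now let $\mathcal J$ be separated. As in \eqref{dist}, $\lambda_i(\ell_i-\ell_j)\ge\frac12p_{ij}\ln N_1$. In the integral defining $\Sigma$, the variable $\lambda_i(s-\ell_j+\xi_{ij})$ is stochastically smaller than a sum of three independent standard exponential variables. Such a sum exceeds $t$ with probability at most $8e^{-t/2}$. By \eqref{sep},
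\[
\Sigma\le8G^2K(kG\ln n)^{-5/2}\to0.
\]
So the $\mathcal E_j$, $j\in\mathcal J$, are jointly within $o(1)$ of independent standard exponential samples.

\emph{Step 2. Proof of (i).} Let $E_1,\dots,E_k$ be i.i.d.\ standard exponential. Let $\tau_-<1<\tau_+$ solve $kI(\tau)=(1+\alpha)\ln G$. Since $\ln G=O(k)$, both lie in a fixed interval $[2\tau_0,1/\tau_0]$. By Step 1 it suffices to show that
\begin{equation}\label{goal}
P\{\omega_k^2(\tau)\le2\delta\text{ for some }\tau\in(0,1/\theta]\setminus(\tau_-,\tau_+)\}=o(1/G).
\end{equation}
For a constant $c>0$ put
\[
\overline E=\frac1k\sum_i\min(E_i,c)=\int_0^c\overline F_k(y)\,dy,\qquad\chi(\tau)=\int_0^ce^{-\tau y}dy.
\]
Suppose that $\omega_k^2(\tau)\le2\delta$. If $\tau\in[\tau_0,1/\theta]$, the Cauchy--Schwarz inequality gives $|\overline E-\chi(\tau)|\le C'k^{-1/2}$ for a constant $C'$. If $\tau<\tau_0$, we use the elementary bound $\omega_k^2(\tau)\ge\frac k3\sup_y|\overline F_k(y)-e^{-\tau y}|^3$. It gives $\overline E\ge\chi(\tau_0)-o(1)\ge\chi(\tau_-)$. As $\chi$ is decreasing, the event in \eqref{goal} implies
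\[
\overline E\ge\chi(\tau_-)-C'k^{-1/2}\qquad\text{or}\qquad\overline E\le\chi(\tau_+)+C'k^{-1/2}.
\]
By Chernoff's bound with exponent $1-\tau_\pm$, the probabilities of these events are at most $\exp\{-kI_c(\tau_\pm)+C'\sqrt k\,|1-\tau_\pm|\}$, where
\[
I_c(\tau)=(1-\tau)\chi(\tau)-\ln\big(\chi(\tau)+e^{-\tau c}\big).
\]
We have $I_c(1)=I_c'(1)=0$, and $I_c''\to I''$ uniformly on compact subsets of $(0,\infty)$ as $c\to\infty$. On such sets $I(\tau)\asymp(\tau-1)^2$. So we can fix $c$ with $I_c\ge(1-\alpha/3)I$ on $[2\tau_0,1/\tau_0]$. Also $\sqrt k\,|1-\tau_\pm|=O(\sqrt{\ln G})$. Since $(1-\alpha/3)(1+\alpha)>1$, \eqref{goal} follows.

\emph{Step 3. Proof of (ii).} Put $\tau=\vartheta_n/\theta$, and let $Q$ be the law of an exponential sample with rate $\tau$. Under $Q$, $\omega_k^2(\tau)$ has the null distribution of the C-M-S statistic. So $Q\{\omega_k^2(\tau)\le\delta/2\}$ has a positive limit. The log-likelihood ratio $\ln(dQ/dP)=k\ln\tau-(\tau-1)\sum E_i$ has $Q$-mean $kI(\tau)$ and $Q$-variance $k(1-1/\tau)^2=O(\ln G)$. By Chebyshev's inequality and a change of measure,
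\[
P\{\omega_k^2(\tau)\le\delta/2\}\ge\exp\{-kI(\tau)-O(\sqrt{\ln G})\}\ge G^{-1+\alpha/2}.
\]
With probability tending to one, this event occurs for at least one of $G^{1-o(1)}$ independent samples. Step 1 and \eqref{close} show that $\vartheta_n$ is then accepted. The last assertion follows from the inequality $|\widetilde\omega_j(\vartheta)-\widetilde\omega_j(\vartheta_n)|\le\sqrt k\,|\ln(\vartheta/\vartheta_n)|$.\qed

\subsection{Proof of Corollary \ref{C1}}
For $j\ge2$ we have $g_j\le\min\{1,x_j\Delta_j\}$ and $\Delta_j=x_j-x_{j-1}$. Considering the cases $\Delta_j\le1$ and $\Delta_j>1$ separately, we find $x_j^2g_j\le(1+o(1))\int_{x_{j-1}}^{x_j}x^3dx$. Hence
\[
J_n\le kx_1^2+(1+o(1))\,k(x_G^4-x_1^4)/4\le(1+o(1))J_n^*.
\]
On the grid \eqref{fine}, $x_j\Delta_j\to0$ uniformly in $j\ge2$, so $g_j\sim x_j\Delta_j$. Since $\ln k=o(\ln n)$, this gives $J_n\sim J_n^*$.

Furthermore, $\ln G\sim2\ln\ln n$. The multiples of $\lceil(\ln\ln n)^3\rceil$ form a separated set of size $G^{1-o(1)}$. Part (i) now follows from Theorem \ref{T2}, from Theorem \ref{T3} with $\vartheta_n<\theta$ and $\alpha$ arbitrarily small, and from $I(\tau)\sim(\tau-1)^2/2$ as $\tau\to1$. Part (ii) follows from Theorem \ref{T3}(ii) with a constant sequence $\vartheta_n$.\qed

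\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Asmussen, S., Ivanovs, J., Segers, J. (2019). On the longest gap between power-rate arrivals. \emph{Bernoulli} 25, 375--394.
\item Belzile, L.R., Davison, A.C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
\item Berbee, H.C.P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Deheuvels, P., Haeusler, E., Mason, D.M. (1988). Almost sure convergence of the Hill estimator. \emph{Math. Proc. Cambridge Philos. Soc.} 104, 371--381.
\item Devroye, L. (1981). Laws of the iterated logarithm for order statistics of uniform spacings. \emph{Ann. Probab.} 9, 860--867.
\item Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.
\item Drees, H., Jan{\ss}en, A., Resnick, S.I., Wang, T. (2020). On a minimum distance procedure for threshold selection in tail analysis. \emph{SIAM J. Math. Data Sci.} 2, 75--102.
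\item Ferro, C.A.T., Segers, J. (2003). Inference for clusters of extreme values. \emph{J. R. Stat. Soc. B} 65, 545--556.
\item Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hole\v sovsk\'y, J., Fusek, M. (2020). Estimation of the extremal index using censored distributions. \emph{Extremes} 23, 197--213.
\item Last, G. (2016). Stochastic analysis for Poisson processes. In: \emph{Stochastic Analysis for Poisson Point Processes}, Springer, 1--36.
\item Last, G., Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.
\item Last, G., Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Markovich, N.M., Rodionov, I.V. (2020). Threshold selection for extremal index estimation. arXiv:2009.02318. A later version appeared in \emph{J. Nonparametr. Stat.} 36(3). Statements and numbers quoted here refer to the 2020 version.
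\item Robert, C.Y. (2009). Asymptotic distributions for the intervals estimators of the extremal index and the cluster-size probabilities. \emph{J. Statist. Plann. Inference} 139, 3288--3309.
\item Sun, J., Samorodnitsky, G. (2019). Multiple thresholds in extremal parameter estimation. \emph{Extremes} 22, 317--341.
\item S\"uveges, M. (2007). Likelihood estimation of the extremal index. \emph{Extremes} 10, 41--55.
\item S\"uveges, M., Davison, A.C. (2010). Model misspecification in peaks over threshold analysis. \emph{Ann. Appl. Stat.} 4, 203--221.
\end{list}
\end{document}
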